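# Sharpness of Riemannian Frank–Wolfe from Chords and Young's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-step Riemannian Frank–Wolfe converges at rate $O(t^{-p/(p-1)})$ on feasible sets with a power-$p$ double-geodesic modulus, under a quadratic error bound. Nguyen showed that an $\ell_p$ ball in the Klein model of the hyperbolic plane attains this rate for every $p>3$. We give a short, self-contained proof for the same instance and step rule. In Klein coordinates, the hyperbolic oracle functional is the Euclidean one times a positive factor that tends to $1$ at the optimizer. The equality case of Young's inequality therefore locates the oracle point, and an invariant interval of an explicit scalar map finishes the proof. No curvature expansion, implicit-function theorem, or derivative of a remainder is needed. A separate intermediate-value argument extends sharpness to every $p\ge2$, including the endpoint $p=3$ that Nguyen left open.

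## 1. Introduction

The speed of a Frank–Wolfe method depends on how the boundary of its feasible set bends. In Euclidean space, for smooth strongly convex objectives, the error is $O(t^{-2})$ on strongly convex sets [2] and $O(t^{-p/(p-1)})$ on $p$-uniformly convex sets [5].

Nguyen [7] carried this picture to Riemannian manifolds in three steps. A feasible-set modulus gives a scaling inequality. The scaling inequality gives the rate $O(t^{-p/(p-1)})$. Finally, a hyperbolic instance attains that rate when $p>3$. The first two steps have short proofs. Most of the work lies in the concluding sharpness theorem [7, Theorem 7.12], which is the result simplified here.

The proof in [7] treats the hyperbolic iteration as a $C^1$ perturbation of the flat one. It expands the metric at the optimizer and applies the implicit-function theorem three times: to the oracle, to an auxiliary line search, and to a perturbed fixed point. A further $C^2$ perturbation argument establishes the modulus of the feasible set.

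Our proof starts instead from an exact identity. For the squared-distance objective in Klein coordinates,
$$
-\langle\nabla f(x),\operatorname{Log}_xv\rangle_x=(\text{positive factor})\times x\cdot(x-v),
$$
and the factor tends to $1$ as $x,v\to0$. Positivity confines every oracle answer to the correct scale. On that scale, comparing function values determines the answer to leading order. This suffices because a map that sends a compact interval into its interior still does so after a uniformly small error.

**Contributions.**

1. We prove the sharpness theorem of [7] from a single one-step estimate, Lemma 4.4. It yields an open set of slow starting points whenever the step parameter satisfies $1\le L<(p-1)/2$.
2. We obtain the modulus of the hyperbolic set from a bi-Lipschitz comparison, without assuming that the set is small.
3. As a supplement, we obtain a slow trajectory for every $p\ge2$ and every $L\ge1$.

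**Related work and positioning.**

*Riemannian projection-free optimization.* The algorithm is due to Weber and Sra [11], and double-geodesic strong convexity to Scieur et al. [10]. The power-type condition and the placement of an $\ell_p$ ball in the Klein model come from [7]. Section 3 condenses the upper-bound arguments of [7], which follow the Euclidean pattern of [2, 5]. We claim no novelty for that section.

*Euclidean lower bounds.* Halbey, Roux, and Pokutta [4] proved the matching rate on $\ell_p$ balls for $p\ge3$. The scaled transverse variable used below and its attracting slow state originate there. Their proof constructs a curve of fixed points and tracks it with derivative bounds on the exact iteration. Halbey et al. [3] treated $p=2$ by iterating backward from a prescribed horizon.

Pokutta [9] reports, citing a separate paper of his, a horizon-independent start for $p=2$ and slow trajectories on planar $\ell_p$ balls. We have not seen that paper, and we claim no new Euclidean result. The nested-interval argument of Section 5 is classical in one-dimensional dynamics; see, for example, [6].

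Section 2 fixes notation and Section 3 recalls the upper bound. Section 4 proves the sharpness theorem, and Section 5 extends it to $p\ge2$.

## 2. Preliminaries and problem setting

Throughout, $p\ge2$ and $q=p/(p-1)$. We write $|\xi|$ and $\xi\cdot\xi'$ for the Euclidean norm and inner product. The symbols $\|\cdot\|_x$, $\langle\cdot,\cdot\rangle_x$, and $d$ refer to the Riemannian metric.

### 2.1. The short-step iteration

Let $\mathcal C$ be a subset of a Riemannian manifold with diameter $D\in(0,\infty)$. Assume that any $x,v\in\mathcal C$ are joined by a unique minimizing geodesic $\gamma_{xv}(\eta)=\operatorname{Exp}_x(\eta\operatorname{Log}_xv)$, $0\le\eta\le1$, which lies in $\mathcal C$. For a differentiable objective $f$, put
$$
G(x,v):=-\langle\nabla f(x),\operatorname{Log}_xv\rangle_x .
$$
At a nonoptimal point $x$, Riemannian Frank–Wolfe (RFW) with parameter $L>0$ picks any maximizer $v$ of $G(x,\cdot)$ on $\mathcal C$ and sets
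$$
g=G(x,v),\qquad r=d(x,v),\qquad \eta=\min\Big\{\frac{g}{Lr^2},1\Big\},\qquad x^+=\gamma_{xv}(\eta).
\tag{1}
$$
This is the gap-feedback short step of [7].

### 2.2. The geometry-controlled class

A *double-geodesic modulus* of $\mathcal C$ is a function $\Delta\ge0$ such that $\operatorname{Exp}_{\gamma_{xv}(\eta)}\xi$ is defined and belongs to $\mathcal C$ whenever $x,v\in\mathcal C$, $\eta\in[0,1]$, and $\|\xi\|\le\eta(1-\eta)\Delta(d(x,v))$.

Assume that oracle answers exist and that $f$ attains its minimum $f^\star$ over $\mathcal C$ on a nonempty set $X^\star$. The class considered in [7] is defined by the following conditions, with $\alpha,\Lambda,\mu>0$.

- **(H1)** $\Delta(r)=\alpha D^{1-p}r^p$ is a double-geodesic modulus of $\mathcal C$.
- **(H2)** At each step, $\operatorname{Log}_x$ is differentiable at $v$, and $\|(D\operatorname{Log}_x)_v^*\nabla f(x)\|_v\ge\Lambda\|\nabla f(x)\|_x$.
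- **(H3)** $f$ is geodesically convex, and $f(\gamma_{xv}(\eta))\le f(x)-\eta G(x,v)+\frac L2\eta^2d(x,v)^2$.
- **(H4)** $d(x,X^\star)\le\mu\,(f(x)-f^\star)^{1/2}$ at each iterate.

## 3. From feasible-set curvature to the upper rate

We include the upper bound so that the claim of sharpness is self-contained. The trajectory estimates in Sections 4 and 5 do not use it.

**Proposition 3.1 (Scaling transfer [7]).** *Let $\Delta$ be a double-geodesic modulus of $\mathcal C$, let $x\in\mathcal C$, and let $v$ maximize $\Phi=\langle w,\operatorname{Log}_x(\cdot)\rangle_x$ on $\mathcal C$. If $\operatorname{Log}_x$ is differentiable at $v$ and $r=d(x,v)$, then*
$$
\Phi(v)\ge\Delta(r)\,\|(D\operatorname{Log}_x)_v^*w\|_v .
$$

*Proof.* Let $Z$ be a parallel unit field along $\gamma=\gamma_{xv}$. The feasible curve
$$
\sigma\mapsto\operatorname{Exp}_{\gamma(1-\sigma)}\big(\sigma(1-\sigma)\Delta(r)Z(1-\sigma)\big)
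$$
leaves $v$ with velocity $-\dot\gamma(1)+\Delta(r)Z(1)$. Since $\Phi(\gamma(\eta))=\eta\Phi(v)$, maximality gives $-\Phi(v)+\Delta(r)\,d\Phi_v(Z(1))\le0$. Maximize over the unit vector $Z(1)$. ∎

**Proposition 3.2 (Upper rate [7]).** *Under (H1)–(H4), RFW satisfies $h_t:=f(x_t)-f^\star=O(t^{-q})$.*

*Proof.* We may assume that every $h_t$ is positive. Convexity gives $g_t\ge h_t$ and $h_t\le\|\nabla f(x_t)\|\,d(x_t,X^\star)$. Hence $\|\nabla f(x_t)\|\ge h_t^{1/2}/\mu$, and Proposition 3.1 yields $g_t\ge(\alpha\Lambda/\mu)D^{1-p}h_t^{1/2}r_t^p$. By (H3),
$$
h_t-h_{t+1}\ge\min\Big\{\frac{g_t}2,\frac{g_t^2}{2Lr_t^2}\Big\}\ge\min\Big\{\frac{h_t}2,\;c_ph_t^{1+1/q}\Big\},
\qquad c_p=\frac{(\alpha\Lambda/\mu)^{2/p}}{2LD^{2/q}}.
$$
Thus $h_t\le h_0$, and the decrease is at least $c\,h_t^{1+1/q}$ with $c=\min\{h_0^{-1/q}/2,c_p\}$. Convexity of $h\mapsto h^{-1/q}$ gives $h_{t+1}^{-1/q}\ge h_t^{-1/q}+c/q$. Sum over $t$. ∎

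## 4. Sharpness on the hyperbolic family

### 4.1. The instance and the theorem

The Klein model of curvature $-\kappa^2$ is the disc $\{x\in\mathbb R^2:\kappa|x|<1\}$ with metric
$$
\|\xi\|_x^2=\frac{|\xi|^2}{1-\kappa^2|x|^2}+\frac{\kappa^2(x\cdot\xi)^2}{(1-\kappa^2|x|^2)^2}.
\tag{2}
$$
We use three textbook facts about this model (see [8] for the last two).

- Geodesics are straight chords.
- $\operatorname{Log}_xv$ is smooth in $(x,v)$ and is a diffeomorphism in $v$.
- The Hessian of $\frac12d(0,\cdot)^2$ at distance $r$ from $0$ has eigenvalues $1$ and $\kappa r\coth(\kappa r)$.

Let $B_p$ be the planar unit $\ell_p$ ball. The instance of [7] is
$$
\mathcal C_{p,\rho}=(-\rho,0)+\rho B_p,\qquad f(x)=\tfrac12d(0,x)^2,\qquad x^\star=0,\qquad f^\star=0.
$$
We require only that $\mathcal C_{p,\rho}$ lie in the open Klein disc. With $R=\max_{\mathcal C_{p,\rho}}d(0,\cdot)$, set
$$
L_\rho:=\kappa R\coth(\kappa R)=1+O(\kappa^2\rho^2)\qquad(\rho\to0).
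$$

**Theorem 4.1 (Same-policy hyperbolic sharpness).** *Let $p>3$ and $\kappa>0$.*

*(a) The instance satisfies (H1)–(H4) for every $L\ge L_\rho$.*

*(b) If $1\le L<(p-1)/2$, there is a nonempty open set of starting points in $\mathcal C_{p,\rho}$ from which every trajectory of (1) satisfies*
$$
f(x_t)-f^\star=\Theta\big(t^{-p/(p-1)}\big).
$$

*For all sufficiently small $\rho$, both parts apply with $L=L_\rho$. Hence the exponent in Proposition 3.2 is sharp for the short-step policy.*

The last assertion follows from (a) and (b), because $L_\rho\to1<(p-1)/2$. It holds equally for any other valid smoothness constant of the form $1+O(\kappa^2\rho^2)$.

The substitution $x\mapsto-x/\rho$ replaces $\kappa$ by $k:=\kappa\rho$ and divides all distances by $\rho$. It divides $f$, $g$, and $r^2$ by $\rho^2$, so it preserves the iteration (1) and the conditions (H1)–(H4). We therefore work in the Klein disc with parameter $k$, on the set
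$$
\mathcal C=\{(u,s):|1-u|^p+|s|^p\le1\}.
$$

### 4.2. Chord geometry

**Lemma 4.2 (Chord comparison).** *Let $x\ne v$ lie in the Klein disc, and let $M\ge(1-k^2\max\{|x|,|v|\}^2)^{-1}$. Then, for $\eta\in[0,1]$,*
$$
|v-x|\le d(x,v)\le M|v-x|,\qquad \operatorname{Log}_xv=\ell(x,v)(v-x),\qquad \gamma_{xv}(\eta)=x+\tau(v-x),
$$
*where $M^{-1}\le\ell(x,v)\le M$ and $M^{-1}\eta\le\tau\le M\eta$.*

*Proof.* The geodesic is the chord $[x,v]$, along which (2) gives $|\xi|\le\|\xi\|\le M|\xi|$. Integration proves the distance bounds for this chord and all its subchords. The remaining bounds follow from $\ell=d(x,v)/\|v-x\|_x$ and $d(x,\gamma_{xv}(\eta))=\eta\,d(x,v)$. ∎

Set $\ell(x,x)=1$. Since $d(0,x)=k^{-1}\operatorname{artanh}(k|x|)$, we have $df_x(\xi)=m(x)\,x\cdot\xi$ for $x\neq0$, where $m(x)=d(0,x)/\big(|x|(1-k^2|x|^2)\big)$. This gives the identity announced in the introduction:
$$
G(x,v)=m(x)\,\ell(x,v)\;x\cdot(x-v),\qquad m\ell>0,\qquad m\ell\to1\ \text{ as }x,v\to0.
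\tag{3}
$$

**Lemma 4.3 (Membership in the class).** *For every $p\ge2$ and $L\ge L_\rho$, the instance satisfies (H1)–(H4).*

*Proof.* The set $\mathcal C$ is compact and geodesically convex. Condition (H2) holds because $(D\operatorname{Log}_x)_v$ is invertible and continuous on $\mathcal C\times\mathcal C$. The Hessian eigenvalues give (H3), and (H4) is an equality with $\mu=\sqrt2$.

For (H1), let $\omega(x)=1-\|x-(1,0)\|_p$. This function is concave and is nonnegative on $\mathcal C$. Since $\|\cdot\|_p\le|\cdot|$, the Euclidean disc of radius $\omega(x)$ about $x\in\mathcal C$ lies in $\mathcal C$. Clarkson's inequality [1] states that, for $p\ge2$,
$$
\Big\|\frac{\xi+\xi'}2\Big\|_p^p+\Big\|\frac{\xi-\xi'}2\Big\|_p^p\le\frac{\|\xi\|_p^p+\|\xi'\|_p^p}2 .
$$
For $x,v\in\mathcal C$, it gives $\omega(\frac{x+v}2)\ge\frac1p\|\frac{x-v}2\|_p^p\ge c|x-v|^p$ with $c=c(p)>0$.

Fix one $M$ valid on all of $\mathcal C$. Concavity of $\omega$, together with Lemma 4.2 applied from both endpoints, gives
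$$
\omega(\gamma_{xv}(\eta))\ge2c\min\{\tau,1-\tau\}|x-v|^p\ge2cM^{-p-1}\eta(1-\eta)\,d(x,v)^p .
$$
Hyperbolic distance dominates Euclidean distance throughout the Klein disc. The hyperbolic ball of this radius about $\gamma_{xv}(\eta)$ therefore lies in $\mathcal C$, which proves (H1). ∎

### 4.3. One step near the optimizer

For $x=(u,s)$ with $u>0$, let $Y(x)=s/u^{2-1/p}$, the signed version of the variable in [4]. Fix $L\ge1$ and define, for $y>0$,
$$
F(y)=\frac{y^{1-q}}L-\Big(1-\frac1{qL}\Big)y,\qquad
A(y)=\frac{(1+y^q/q)(1-y^q/p)}{L\,y^{2q-2}}.
$$
For a compact interval $J=[a,b]\subset(0,p^{1/q})$, define the tube
$$
T(J,\delta)=\{(u,s):0<u\le\delta,\ |Y(u,s)|\in J\}.
$$
It lies in $\mathcal C$ for small $\delta$, because then $|s|^p\le b^pu^{2p-1}\le u\le1-(1-u)^p$.

**Lemma 4.4 (One-step estimate).** *Let $x=(u,s)$ satisfy $Y(x)=\pm y$ with $y\in J$, and write $x^+=(u^+,s^+)$. As $u\downarrow0$,*
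$$
u^+=u\big(1-(A(y)+o(1))\,u^{2/q}\big),\qquad Y(x^+)=\mp F(y)+o(1),
\tag{4}
$$
*uniformly in $y\in J$ and in the choice of oracle answer.*

*Proof.* By the symmetry $s\mapsto-s$, we may take the upper sign. Put $\varepsilon=u^{1/p}$, and write $x$ and a general point $v\in\mathcal C$ as
$$
x=(\varepsilon^p,\ y\varepsilon^{2p-1}),\qquad v=(\varepsilon^p\zeta,\ -\varepsilon z).
$$
Since $|1-v_1|^p\ge1-pv_1$, feasibility of $v$ implies $\zeta\ge|z|^p/p$. Identity (3) becomes
$$
G(x,v)=m\ell\,\varepsilon^{2p}\big(1+y^2\varepsilon^{2p-2}+yz-\zeta\big).
\tag{5}
$$

*The oracle.* Let $v$ be an oracle answer. Then $G(x,v)\ge G(x,0)>0$, so for small $\varepsilon$,
$$
|z|^p/p\le\zeta\le2+b|z|.
$$
Thus $z$ and $\zeta$ are uniformly bounded. In particular $v\to0$, so $m\ell\to1$ and $g=\varepsilon^{2p}(1+yz-\zeta+o(1))$.

Young's inequality says that $yz-|z|^p/p\le y^q/q$, with equality only at $z_0:=y^{q-1}$. We compare $v$ with the boundary point of $\mathcal C$ whose scaled coordinates are $z_0$ and
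$$
\zeta_0=\varepsilon^{-p}\big(1-(1-\varepsilon^pz_0^p)^{1/p}\big)=y^q/p+o(1).
$$
By (5), $G$ takes the value $\varepsilon^{2p}(1+y^q/q+o(1))$ there. Maximality of $v$ now gives
$$
y^q/q-o(1)\ \le\ yz-\zeta\ \le\ yz-|z|^p/p\ \le\ y^q/q .
$$
All three inequalities are therefore equalities up to $o(1)$. The deficit in Young's inequality is continuous and vanishes only at $z=z_0$, and $(y,z)$ stays in a compact set. Hence, uniformly,
$$
z=z_0+o(1),\qquad \zeta=y^q/p+o(1),\qquad g=\varepsilon^{2p}\big(1+y^q/q+o(1)\big).
\tag{6}
$$

*The step.* By (6),
$$
v-x=\big(-\varepsilon^p(1-y^q/p+o(1)),\ -\varepsilon(z_0+o(1))\big).
$$
Lemma 4.2 applies with $M=1+o(1)$ and gives $r=\varepsilon(z_0+o(1))$. Thus $g/(Lr^2)\to0$, and the cap in (1) is inactive. The same lemma gives $x^+=x+\tau(v-x)$ with
$$
\tau=\varepsilon^{2p-2}\Big(\frac{1+y^q/q}{Lz_0^2}+o(1)\Big).
$$
As $\varepsilon^{2p-2}=u^{2/q}$, the first coordinate of $x^+$ is the one stated in (4). The second is
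$$
s^+=\varepsilon^{2p-1}\Big(y-\frac{1+y^q/q}{Lz_0}+o(1)\Big)=u^{2-1/p}\big(-F(y)+o(1)\big).
$$
Since $u^+/u\to1$, the formula for $Y(x^+)$ follows. ∎

**Corollary 4.5 (Confined trajectories are slow).** *For small $\delta$, every step from $T(J,\delta)$ satisfies $0<u^+<u$. Every trajectory that remains in $T(J,\delta)$ satisfies $f(x_t)=\Theta(t^{-q})$.*

*Proof.* The function $A$ is positive on $J$, so (4) gives $0<u^+<u$ and
$$
(u^+)^{-2/q}-u^{-2/q}=\tfrac2qA(y)+o(1).
\tag{7}
$$
For small $\delta$, the right side lies between two positive constants. Summation gives $u_t^{-2/q}=\Theta(t)$. On the tube $|x|=\Theta(u)$, so Lemma 4.2 gives $f(x_t)=\Theta(u_t^2)=\Theta(t^{-q})$. ∎

### 4.4. An invariant tube and the matching rate

*Proof of Theorem 4.1.* Part (a) is Lemma 4.3. For (b), the map $F$ has the fixed point $y_*=(2L-1/q)^{-1/q}\in(0,1)$, and
$$
F'(y_*)=(1-q)\Big(2-\frac1{qL}\Big)-1+\frac1{qL}=-1+\frac1L-\frac2{p-1}.
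$$
This lies in $(-1,0)$ when $1\le L<(p-1)/2$. Choose a compact interval $J\subset(0,1)$ centered at $y_*$ on which $|F'|<1$. Then $F(J)$ is a compact subset of the interior of $J$.

For small $\delta$, (4) shows that every step from $T(J,\delta)$ has $|Y(x^+)|\in J$ and $0<u^+<u$. The tube is therefore invariant. It has nonempty interior, and Corollary 4.5 applies to every trajectory starting in it. ∎

**Remark 4.6 (The limiting constant).** Put $y_t=|Y(x_t)|$ and $\theta=\max_J|F'|<1$. By (4), $|y_{t+1}-y_*|\le\theta|y_t-y_*|+o(1)$, so $y_t\to y_*$. Summing (7) and restoring the original scale gives
$$
f(x_t)\sim\frac{\rho^2}2\Big(\frac{q}{2A(y_*)\,t}\Big)^{q}.
$$
Curvature affects this constant only through the choice of $L$. At $L=1$ it agrees, after normalization, with the Euclidean constant in [4, Theorem 4].

## 5. The cubic endpoint and the remaining exponents

Theorem 4.1 is now proved. When $L\ge(p-1)/2$, the multiplier satisfies $|F'(y_*)|\ge1$, and the preceding choice of $J$ is unavailable. Corollary 4.5, however, needs only one confined trajectory. The intermediate value theorem supplies one once the iteration is known to be continuous.

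**Lemma 5.1 (Continuity on the tube).** *For small $\delta$, the oracle answer is unique at each $x\in T(J,\delta)$, and $x\mapsto x^+$ is continuous on $T(J,\delta)$.*

*Proof.* First, $\ell$ is smooth. Indeed, the first coordinate of $\operatorname{Log}_xv$ is smooth and vanishes on $\{v_1=x_1\}$. Its quotient by $v_1-x_1$ therefore extends smoothly. The extension equals $\ell$ off the diagonal by continuity, and it equals $1$ on the diagonal because $(D\operatorname{Log}_x)_x=I$.

Use the notation of Lemma 4.4. The function $G(x,\cdot)$ is a nonzero linear form composed with a diffeomorphism, so its maximizers lie on $\partial\mathcal C$. By (6), for small $\varepsilon$ they have the form
$$
v_\varepsilon(z)=\big(\varepsilon^pz^p\psi(\varepsilon^pz^p),\,-\varepsilon z\big),\qquad z\in K:=[\tfrac12a^{q-1},\,2b^{q-1}].
$$
Here $\psi(\sigma)=(1-(1-\sigma)^{1/p})/\sigma$ is analytic near $0$, with $\psi(0)=1/p$.

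As $\varepsilon\to0$, we have $v_\varepsilon\to0$ in $C^2(K)$, and hence $\ell(x,v_\varepsilon(\cdot))\to1$ in $C^2(K)$. By (5),
$$
\frac{G(x,v_\varepsilon(z))}{m(x)\,\varepsilon^{2p}}\longrightarrow1+yz-\frac{z^p}p\quad\text{in }C^2(K),\ \text{uniformly in }y\in J.
$$
The limit has strictly negative second derivative on $K$. For small $\varepsilon$, the left side is thus strictly concave, and the maximizer is unique.

A unique maximizer of a jointly continuous function over a fixed compact set depends continuously on the parameter. So $v$, and with it $x^+$, is continuous in $x$. ∎

**Theorem 5.2 (Sharpness for every $p\ge2$).** *Let $p\ge2$ and $L\ge1$, and let $\mathcal C_{p,\rho}$ lie in the Klein disc. There is a starting point from which (1) satisfies*
$$
f(x_t)-f^\star=\Theta\big(t^{-p/(p-1)}\big).
$$
*For $L\ge L_\rho$, the instance also satisfies (H1)–(H4).*

*Proof.* The last assertion is Lemma 4.3.

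The function $F$ decreases strictly from $F(0^+)=+\infty$ and vanishes at $b_0=(L-1/q)^{-1/q}\le p^{1/q}$. Choose $a\in(0,b_0)$ with $F(a)>b_0$. Then choose $b\in(a,b_0)$ with $F(b)<a$. The interval $J=[a,b]\subset(0,p^{1/q})$ satisfies
$$
F(b)<a<b<F(a).
$$
Take $\delta$ so small that Corollary 4.5 and Lemma 5.1 apply, and that the error in the second formula of (4) is less than $\min\{a-F(b),\,F(a)-b\}$.

For $\lambda\in I_0:=J$, start at $x_0(\lambda)=(\delta,\lambda\delta^{2-1/p})$, and put $y_t(\lambda)=(-1)^tY(x_t(\lambda))$. We construct compact intervals $I_0\supset I_1\supset\cdots$ such that
$$
x_t:I_t\to T(J,\delta)\ \text{is continuous},\qquad y_t(I_t)=J.
$$
This holds for $t=0$. Suppose that it holds for $t$. Then $x_{t+1}$ is continuous on $I_t$, and its first coordinate lies in $(0,\delta)$. By (4), $y_{t+1}>b$ wherever $y_t=a$, and $y_{t+1}<a$ wherever $y_t=b$.

The continuous function $y_{t+1}$ therefore takes both values $a$ and $b$ on $I_t$. Choose a closest pair of points at which it takes these two values, and let $I_{t+1}$ be the interval between them. The intermediate value theorem gives $y_{t+1}(I_{t+1})=J$, completing the induction.

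By compactness, some $\lambda$ belongs to every $I_t$. Its trajectory remains in $T(J,\delta)$, and Corollary 4.5 gives the rate. ∎

## 6. Discussion and outlook

The trajectory analysis behind Theorem 4.1 uses three features of the instance: geodesics are chords, the metric is continuous and Euclidean at the optimizer, and the objective is radial. Higher-order curvature terms never have to be computed.

The threshold $p=3$ concerns the stability of the slow trajectory. Its existence does not depend on that threshold, and Theorem 5.2 obtains the matching rate at $p=3$ without the signed next-order expansion proposed in [7, Section 7.6]. That theorem does not give the starting point explicitly. It also leaves open whether the slow starting points have nonempty interior when $L\ge(p-1)/2$.

## References

1. J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40 (1936), 396–414.
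2. D. Garber and E. Hazan. Faster rates for the Frank–Wolfe method over strongly-convex sets. *ICML*, PMLR 37 (2015), 541–549.
3. J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta. Lower bounds for Frank–Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
4. J. Halbey, C. Roux, and S. Pokutta. Curvature-dependent lower bounds for Frank–Wolfe. arXiv:2605.10595, 2026.
5. T. Kerdreux, A. d'Aspremont, and S. Pokutta. Projection-free optimization on uniformly convex sets. *AISTATS*, PMLR 130 (2021), 19–27.
6. T.-Y. Li and J. A. Yorke. Period three implies chaos. *Amer. Math. Monthly* 82 (1975), 985–992.
7. B. T. Nguyen. Curvature, scaling, and complexity in Riemannian projection-free optimization. arXiv preprint, October 2026.
8. P. Petersen. *Riemannian Geometry*, 3rd ed. Springer, 2016.
9. S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.
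10. D. Scieur, D. Martínez-Rubio, T. Kerdreux, A. d'Aspremont, and S. Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583.
11. M. Weber and S. Sra. Riemannian optimization via Frank–Wolfe methods. *Math. Program.* 199 (2023); arXiv:1710.10770.
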